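\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\rk}{\operatorname{rank}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}

\numberwithin{equation}{section}

\begin{document}

\title[A Short Correctness Proof for Synthesis on Simplices]
{A Short Correctness Proof for Controller Synthesis\\ using Hybridization on Simplices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Girard and Martin gave an algorithm that assembles robust affine controllers on simplices into a hybrid controller for a constrained control-affine system. It takes as input a hybridization of the system and a feedback keeping the target invariant. Their theorem states that, if the resulting domains cover the initial set, the closed loop is non-blocking and non-Zeno, and its infinite executions end up in the target. We give a short, self-contained proof of this theorem. The nonlinear vector field is extended outside a simplex by discarding negative barycentric coordinates. Each facet can then be treated on its own by the mean value theorem, and no invariance theorem is needed. The only result quoted is Peano's existence theorem, so continuity of the dynamics suffices.
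\end{abstract}

\maketitle

\section{Introduction}

A hybridization replaces a nonlinear system, on each simplex of a triangulation, by an affine system with a bounded disturbance~\cite{ADG}. Girard and Martin~\cite{GM08,GM} combined this abstraction with the control-to-facet techniques of Habets, Collins and van Schuppen~\cite{HS,HCS} and of Roszak and Broucke~\cite{RB}; see~\cite{BG} for later work on these techniques. The main result of~\cite{GM}, Theorem~5.5, is the correctness of the resulting synthesis algorithm.

Its proof has a discrete part, which is an induction on the stages of the algorithm, and an analytic part, which shows that the state can always be brought to a guard. The analytic part rests on~\cite[Proposition~4.2]{GM}: a trajectory of the disturbed affine system can exit a simplex only at a facet that is not blocked. That proposition is stated without proof, with a reference to~\cite{GM08,HCS,RB}. It requires an argument, because blocking is a non-strict inequality which holds only on the facet itself. It gives no sign just beyond the facet, and at a corner several constraints may fail together. The usual remedies in such situations are an invariance theorem of Nagumo type~\cite{Aubin}, a Gronwall estimate, or a perturbation to a strictly inward field followed by a passage to the limit.

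In this paper, we show that none of these is needed. To continue an execution, one trajectory of the nonlinear system is enough, and we are free to choose its vector field outside the simplex. We choose it so that the blocking inequality holds on the whole half-space beyond each blocked facet. The corresponding barycentric coordinate is then nondecreasing whenever it is negative, so it never becomes negative. Corners need no separate treatment, and exit times are not used.

The device is borrowed. Replacing the unknowns by their positive parts is a classical way to obtain nonnegative solutions of quasi-positive systems (see e.g.~\cite{Pierre}, and~\cite{Haraux} for a short treatment of positivity for such systems). The statement of Lemma~\ref{lem:clip} below is also of a classical, Nagumo type. Our contribution is to apply the device to barycentric coordinates, and to observe that this settles the whole analytic part of the theorem. The algorithm and the discrete induction are those of~\cite{GM}.

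Sections 2 and 3 recall the control problem and the notion of hybridization. Section 4 contains the argument on one simplex, and Section 5 the theorem. The complete proof consists of Lemma~\ref{lem:clip}, Proposition~\ref{pro:local} and the proof of Theorem~\ref{th:main}. We also justify the vertex tests by which the local controllers are found in practice (Propositions~\ref{pro:test} and~\ref{pro:target}); the theorem does not depend on them. Section 6 gives two small examples.

\section{Problem Formulation}

The system to be controlled is
$$
\Sigma:\quad \dot\x(t)=f(\x(t))+g(\x(t))\mathbf u(t),\qquad \x(t)\in X,\quad \mathbf u(t)\in U.
$$
Here $X\subseteq\R^n$ is a finite union of compact polytopes and $U\subseteq\R^m$ is a compact polytope; polytopes are convex. We assume only that $f:X\to\R^n$ and $g:X\to\R^{n\times m}$ are continuous (in~\cite{GM} they are $\mathcal C^2$ and $\mathcal C^1$). Two compact polytopes $X_I,X_T\subseteq X$ are given, the initial set and the target.

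\begin{definition}
A \emph{hybrid controller} $\mathcal C$ consists of a finite directed graph $(Q,E)$, whose vertices are called modes, together with the following data. Each mode $q$ has a compact domain $D_q\subseteq X$ and a Lipschitz feedback $h_q:D_q\to U$. Each edge $(q,q')$ has a compact guard $G_{(q,q')}\subseteq D_q\cap D_{q'}$.
\end{definition}

An \emph{execution} of the closed loop $\Sigma\|\mathcal C$ is a sequence $(\tau_i,q_i,\x_i)_{i=0}^N$, with $N\le+\infty$, of intervals $\tau_i=[t_i,t_{i+1}]$, modes $q_i$ and differentiable curves $\x_i:\tau_i\to X$, such that:
\begin{itemize}
\item $t_0=0$ and $\x_0(0)\in X_I\cap D_{q_0}$;
\item on $[t_i,t_{i+1})$, the curve $\x_i$ lies in $D_{q_i}$ and solves $\dot\x=f(\x)+g(\x)h_{q_i}(\x)$;
\item for $i<N$, $(q_i,q_{i+1})\in E$ and $\x_i(t_{i+1})=\x_{i+1}(t_{i+1})\in G_{(q_i,q_{i+1})}$.
\end{itemize}
An interval may be a single point, and a last interval may be $[t_N,+\infty)$. The execution is \emph{finite} if $N$ is finite and $\tau_N$ is bounded, and \emph{infinite} otherwise. It is \emph{Zeno} if $N=+\infty$ and the $t_i$ are bounded. The closed loop is \emph{non-Zeno} if no execution is Zeno. It is \emph{non-blocking} if every finite execution can be made infinite by prolonging its last curve and appending triples.

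A finite execution ends at a point of $D_{q_N}$. This follows from the closedness of $D_{q_N}$ or, if $\tau_N$ is a point, from the guard or initial condition. Since the vector field of a mode is continuous, prolonging $\x_N$ by a solution issued from that point gives a solution again.

\begin{problem}\label{prob:main}
Find a hybrid controller $\mathcal C$ whose domains cover $X_I$, such that $\Sigma\|\mathcal C$ is non-blocking and non-Zeno, and such that every infinite execution has a finite index $i^*\le N$ with $\x_i(\tau_i)\subseteq X_T$ for all $i\ge i^*$.
\end{problem}

\subsubsection*{Notations}
The scalar product is written $v\cdot v'$, and $s^+=\max(s,0)$. We use Peano's theorem in the following form~\cite[Chapter II]{Hartman}: if $Y:\R^n\to\R^n$ is continuous and bounded, then for every $x_0$ the equation $\dot\x=Y(\x)$ has a $\mathcal C^1$ solution on $[0,+\infty)$ with $\x(0)=x_0$.

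\section{Hybridization}

Fix a finite triangulation $\mathcal S=\{S_p\mid p\in P\}$ of $X$ by $n$-dimensional simplices, and suppose that a subfamily $\mathcal S_T$ triangulates $X_T$.

\begin{definition}
A \emph{hybridization} of $\Sigma$ assigns to each $p\in P$ matrices $A_p,B_p$, a vector $a_p$ and a nonempty compact convex set $W_p\subseteq\R^n$ such that
\begin{equation}\label{eq:hyb}
f(x)+g(x)u-(A_px+B_pu+a_p)\in W_p\qquad\text{for all } x\in S_p,\ u\in U.
\end{equation}
\end{definition}

From now on a hybridization is fixed. One construction is described in~\cite[Section~3]{GM}, but only~\eqref{eq:hyb} matters here.

\section{Robust Controllers on Simplices}

Let $S$ be an $n$-dimensional simplex with vertices $v_0,\dots,v_n$. Its \emph{barycentric coordinates} are the affine functions $\lambda_0,\dots,\lambda_n$ on $\R^n$ defined by $x=\sum_i\lambda_i(x)v_i$ and $\sum_i\lambda_i(x)=1$. Thus $S$ is the set where they are all nonnegative. The facet $F_j$ opposite to $v_j$ is $S\cap\{\lambda_j=0\}$, and its outward unit normal $m_j$ is a positive multiple of $-\nabla\lambda_j$.

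\subsection{Continuous vector fields on a simplex}

The following lemma carries all the analysis needed for the theorem.

\begin{lemma}\label{lem:clip}
Let $V:S\to\R^n$ be continuous and let $\mathcal F$ be a set of facets. Assume that $m_j\cdot V\le0$ on every facet $F_j\notin\mathcal F$. Then from every $x_0\in S$ there is a solution of $\dot\x=V(\x)$ in $S$ which either is defined on $[0,+\infty)$, or is defined on some $[0,T]$, $T\ge 0$, and ends on a facet of $\mathcal F$.
\end{lemma}

\begin{proof}
For $x\in\R^n$ put
$$
r(x)=\frac{\sum_i\lambda_i(x)^+\,v_i}{\sum_i\lambda_i(x)^+}.
$$
The denominator is at least $1$, so $r$ is a continuous map from $\R^n$ to $S$. It fixes $S$ pointwise, and $r(x)\in F_j$ whenever $\lambda_j(x)\le0$. By Peano's theorem, $\dot\x=V(r(\x))$ has a solution on $[0,+\infty)$ starting at $x_0$. For $F_j\notin\mathcal F$,
$$
\lambda_j(\x(t))<0\quad\Longrightarrow\quad
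\frac{d}{dt}\lambda_j(\x(t))=\nabla\lambda_j\cdot V(r(\x(t)))\ge0 .
$$
Hence $\lambda_j(\x(t))$ is never negative: otherwise the mean value theorem, applied from its last preceding zero, would contradict this implication.

Let $T\in[0,+\infty]$ be the first time at which a coordinate $\lambda_j$ with $F_j\in\mathcal F$ vanishes along $\x$. Up to time $T$ all coordinates are nonnegative, so $\x(t)\in S$ and $\dot\x(t)=V(\x(t))$. If $T$ is finite, $\x(T)$ lies on a facet of $\mathcal F$.
\end{proof}

\subsection{Robust controller synthesis}

Take $S=S_p$ and a set $\mathcal F$ of its facets.

\begin{problem}\label{prob:exit}
Find an affine map $h$ with $h(S_p)\subseteq U$ and the following two properties.
\begin{itemize}
\item[(B)] Every facet $F_j\notin\mathcal F$ is \emph{blocked}, that is,
$$
m_j\cdot(A_px+B_ph(x)+a_p+w)\le0\qquad\text{for all }x\in F_j,\ w\in W_p.
$$
\item[(L)] For every continuous $\mathbf w:[0,+\infty)\to W_p$, no solution of
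$$
\dot\x(t)=A_p\x(t)+B_ph(\x(t))+a_p+\mathbf w(t)
$$
stays in $S_p$ for all $t\ge0$.
\end{itemize}
\end{problem}

In~\cite[Problem~4.5]{GM}, each such solution starting in $S_p$ is required to \emph{exit}: for some $T\ge0$ and $\varepsilon>0$, it lies in $S_p$ on $[0,T]$ and outside $S_p$ on $(T,T+\varepsilon)$. This implies (L), so every local controller admitted there is admitted here.

\begin{proposition}\label{pro:local}
Let $h$ solve Problem~\ref{prob:exit}, and let $V(x)=f(x)+g(x)h(x)$ on $S_p$. Then:
\begin{itemize}
\item[(a)] no solution of $\dot\x=V(\x)$ stays in $S_p$ for all $t\ge0$;
\item[(b)] from every point of $S_p$, some solution reaches a facet of $\mathcal F$ in finite time without leaving $S_p$.
\end{itemize}
\end{proposition}

\begin{proof}
By~\eqref{eq:hyb}, $V(x)=A_px+B_ph(x)+a_p+w(x)$ for a continuous map $w:S_p\to W_p$. Taking $\mathbf w(t)=w(\x(t))$ in (L) gives (a). By (B), Lemma~\ref{lem:clip} applies to $V$. Its first alternative is excluded by (a), which leaves (b).
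\end{proof}

In practice, $h$ is found through the following test of~\cite{GM}, which adapts the conditions of~\cite{HCS,RB}.

\begin{proposition}\label{pro:test}
Let $u_0,\dots,u_n\in U$, $\xi\in\R^n$, and $y_i=A_pv_i+B_pu_i+a_p$. Suppose that for all $i$ and all $w\in W_p$,
$$
\xi\cdot(y_i+w)>0\qquad\text{and}\qquad m_j\cdot(y_i+w)\le0\ \text{ whenever } F_j\notin\mathcal F,\ j\ne i.
$$
Then $h=\sum_i\lambda_iu_i$ solves Problem~\ref{prob:exit}.
\end{proposition}

\begin{proof}
Convexity gives $h(S_p)\subseteq U$. Moreover,
$$
A_px+B_ph(x)+a_p+w=\sum_i\lambda_i(x)(y_i+w).
$$
Since $\lambda_j=0$ on $F_j$, this gives (B). It also shows that, inside $S_p$, $\xi\cdot\x(t)$ grows at rate at least $\min_{i,w}\xi\cdot(y_i+w)>0$. As $S_p$ is bounded, (L) follows.
\end{proof}

\section{Nonlinear Control Synthesis}

\subsection{Invariance controller}

As in~\cite{GM}, the algorithm starts from a solution of the following problem.

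\begin{problem}\label{prob:inv}
Find a Lipschitz map $h_T:X_T\to U$ such that, from every point of $X_T$, the equation $\dot\x=f(\x)+g(\x)h_T(\x)$ has a solution on $[0,+\infty)$ with values in $X_T$.
\end{problem}

A sufficient condition is given in~\cite[Proposition~5.3]{GM}, where it is derived from viability theory. For completeness we prove it directly, using the gauge of $X_T$ as is customary for polyhedral invariant sets~\cite{Blanchini}. This proof is not used in the rest of the paper.

\begin{proposition}\label{pro:target}
Let $h_T:X_T\to U$ be continuous, and affine on each simplex of $\mathcal S_T$. Suppose that for every $S_p\in\mathcal S_T$ and every facet $F\subseteq\partial X_T$ of $S_p$, with outward normal $m_F$,
$$
m_F\cdot(A_pv+B_ph_T(v)+a_p+w)\le0
$$
for all vertices $v$ of $F$ and all $w\in W_p$. Then $h_T$ solves Problem~\ref{prob:inv}.
\end{proposition}

\begin{proof}
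The map $h_T$ is Lipschitz, being continuous and piecewise affine on a convex set. Put $V=f+gh_T$. Convexity and~\eqref{eq:hyb} give $m_F\cdot V\le0$ on each such $F$, and each facet of $X_T$ is a union of such $F$.

Place the origin in the interior of $X_T$, and describe $X_T$ by inequalities $c_j\cdot x\le1$, one for each facet. Let $\gamma(x)=\max(1,\max_jc_j\cdot x)$. By Peano's theorem, $\dot\x=V(\x/\gamma(\x))$ has a solution on $[0,+\infty)$ from any point of $X_T$. If $c_j\cdot\x=\gamma(\x)$, then $\x/\gamma(\x)$ lies on the $j$-th facet, so $c_j\cdot\dot\x\le0$. The right derivative of $\gamma(\x(t))$ is the derivative of one of the terms attaining the maximum, so it is nonpositive. Hence $\gamma(\x(t))=1$ for all $t$, which means that $\x(t)\in X_T$ and $\dot\x=V(\x)$.
\end{proof}

\subsection{Reachability controller}

We restate~\cite[Algorithm~5.4]{GM}.

\begin{algorithm}\label{algo}
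Start with one mode $q_T$, whose domain is $X_T$ and whose feedback solves Problem~\ref{prob:inv}. Start with no edges, and let $\mathcal S_0=\mathcal S_T$.

At stage $k=0,1,\dots$, consider each $S_p\notin\mathcal S_k$ that shares a facet with a simplex of $\mathcal S_k$. Let $\mathcal F_p$ be the set of these shared facets, and search for a solution $h_p$ of Problem~\ref{prob:exit} with $\mathcal F=\mathcal F_p$. If one is found, accept $S_p$:
\begin{itemize}
\item create the mode $p$, with domain $S_p$ and feedback $h_p$;
\item for each $S_{p'}\in\mathcal S_k\setminus\mathcal S_T$ sharing a facet with $S_p$, create the edge $(p,p')$ with that facet as guard;
\item if $S_p$ shares facets with simplices of $\mathcal S_T$, create the edge $(p,q_T)$ with their union as guard.
\end{itemize}
Let $\mathcal S_{k+1}$ consist of $\mathcal S_k$ and the accepted simplices. If none was accepted, stop and return the hybrid controller $\mathcal C$ built so far.
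\end{algorithm}

The algorithm stops because $\mathcal S$ is finite. We do not require the search for $h_p$ to be exhaustive. Every run of the algorithm of~\cite{GM} is therefore a run of Algorithm~\ref{algo}, and so is every run based on the test of Proposition~\ref{pro:test}.

\begin{theorem}[Girard and Martin]\label{th:main}
Let $\mathcal C$ be returned by Algorithm~\ref{algo}. If $X_I\subseteq\bigcup_{q\in Q}D_q$, then $\mathcal C$ solves Problem~\ref{prob:main}.
\end{theorem}

\begin{proof}
Set $\rk(q_T)=0$, and $\rk(p)=k+1$ if $S_p$ was accepted at stage $k$. By construction, every edge lowers the rank, and the guards of the edges leaving $p$ cover the facets in $\mathcal F_p$.

Since the rank decreases, every execution has finitely many transitions, so none is Zeno. An infinite execution thus spends an interval $[t_N,+\infty)$ in its last mode. By Proposition~\ref{pro:local}(a), this mode is $q_T$, whose domain is $X_T$. So we may take $i^*=N$.

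Finally, consider a finite execution. If its last mode is $p\ne q_T$, Proposition~\ref{pro:local}(b) prolongs it to a facet in $\mathcal F_p$. This facet lies in a guard, so we can append a transition to a mode of lower rank. After finitely many such steps the last mode is $q_T$, and there Problem~\ref{prob:inv} prolongs the execution for all time. Hence $\Sigma\|\mathcal C$ is non-blocking.
\end{proof}

\section{Examples}

Both examples use the triangle $S$ with vertices $(0,0)$, $(1,0)$ and $(0,1)$.

The first shows why the choice of extension matters. Let $V(x)=(-\sqrt{|x_1|},1)$, and let $\mathcal F$ consist of the hypotenuse. The hypothesis of Lemma~\ref{lem:clip} holds. If $V$ is extended by the same formula, the solution $(-t^2/4,\frac12+t)$ leaves $S$ at once through the side $x_1=0$. An argument valid for arbitrary extensions therefore needs more than continuity. In contrast, the first component of $V\circ r$ vanishes on the whole half-plane $x_1\le0$. The solution from $(0,\frac12)$ given by the lemma slides along that side and meets the hypotenuse at $t=\frac12$.

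The second shows why we use (L) rather than exit times. Take $\dot\x=(1,0)+\mathbf w$ with $W=\{0\}\times[-1,1]$. The side $x_1=0$ is blocked, and Proposition~\ref{pro:test} applies with $\xi=(1,0)$ and $\mathcal F$ made of the other two sides. The curve
$$
\x(0)=0,\qquad \x(t)=\bigl(t,\tfrac14t^3\sin(1/t)\bigr),\quad 0<t\le1,
$$
is a trajectory for a continuous disturbance with values in $W$. On every interval $(0,\varepsilon)$ it has points both inside and outside $S$, so it has no exit time. (Chattering of this kind is studied in~\cite{OB}.) The vertex test thus guarantees (L), but not the literal exit property stated in~\cite[Propositions~4.3 and~4.4]{GM}. Theorem~\ref{th:main} is unaffected, since it needs only (L).

\section{Conclusion}

The correctness theorem of Girard and Martin follows from Peano's theorem, one sign observation per facet, and the ordering of the modes. The saving comes from constructing a single nonlinear trajectory that reaches a guard. We do not describe where all trajectories of the disturbed system can exit, as~\cite[Proposition~4.2]{GM} does, because the theorem does not require it. The algorithm itself is unchanged, and so are its conservatism and its cost.

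\end{document}
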